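# Rates of Asymptotic Strong Duality in Bounded Integer and Mixed-Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Sun proved that raising the positive constraints of a finite integer program to the $p$th power drives the Lagrangian duality gap to zero. We determine how fast the gap closes whenever the underlying set is a finite union of polytopes on which the data are affine. This class contains all finite nonlinear integer programs and all bounded mixed-integer linear programs. With $m$ constraints, the gap either vanishes for large $p$, or lies between two decaying exponentials, or has exact order $p^{-2^s/(2^s-1)}$ for an integer $1\le s\le m/2$, or is asymptotic to $\Gamma/p$, where $\Gamma$ is an information radius of multiplier sets. Each possibility occurs. For finite problems, a gap that does not vanish is asymptotic to $CR^{-p}$ with explicit $C$ and $R$, and we give worst-case sharp thresholds for the success of dual search. We also answer the monotonicity question of Li and Sun. The gap is always nonincreasing, and it is eventually strictly decreasing while positive, but it can be positive and constant on an interval when $m\ge2$.

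**Key words:** asymptotic strong duality, mixed-integer programming, $p$th power reformulation, rate of convergence

## 1. Introduction

We study the problem

$$(P)\qquad \min\{f(x)\mid g_j(x)\le b_j,\ j\in M,\ x\in X\},\qquad M=\{1,\dots,m\},$$

where the compact set $X\subset\mathbb R^n$ may impose integrality on some or all variables. Let $S$ be the feasible set and $f^*$ the optimal value. When the $g_j$ and $b_j$ are positive, the constraints can be written as $[g_j(x)/b_j]^p\le1$ for any $p>0$. The Lagrangian, dual value and duality gap of this partial $p$th power reformulation are

$$L_p(x,\lambda)=f(x)+\sum_{j\in M}\lambda_j\big([g_j(x)/b_j]^p-1\big),$$

$$\theta(p)=\sup_{\lambda\ge0}\min_{x\in X}L_p(x,\lambda),\qquad \kappa(p)=f^*-\theta(p). \tag{1}$$

An *optimal primal-dual pair* consists of a dual optimal $\lambda$ and an optimal solution of $(P)$ that minimizes $L_p(\cdot,\lambda)$.

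For finite $X$, the main theorem of Li and Sun (2006, Theorem 7) states that $\kappa(p)\to0$. It also states that, for large $p$, dual search produces a feasible solution and an optimal primal-dual pair. The theorem gives neither a rate nor a threshold. Their Theorem 8 treats the monotonicity of $\kappa$ for $m=1$, and they leave the case $m\ge2$ open.

The $p$th power transformation is due to Li (1995) and was applied to integer programs by Li and White (2000) and Li and Sun (2000). Related nonlinear Lagrangians for bounded integer programs were studied by Sun and Li (2000) and Xu et al. (2005). Much of the later work concerns augmented Lagrangians. Under suitable assumptions these close the gap asymptotically, and at a finite parameter when the penalty is a norm; see Boland and Eberhard (2015), Feizollahi et al. (2017), Gu et al. (2020), Bhardwaj et al. (2024), Lefebvre and Schmidt (2024) and Peng et al. (2026). Feizollahi et al. also showed that a quadratic penalty can leave a gap at every parameter value. To our knowledge, the possible orders of the gap have not been determined for (1).

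Continuous variables change the behavior of (1) considerably.

EXAMPLE 1. Let $m=1$, $b_1=1$ and $X=[-\frac12,\frac12]\cup\{1\}$. Put $(g_1,f)=(1+x,-x)$ on the interval and $(g_1,f)=(\frac12,0)$ at $x=1$. We shall see that $\kappa(p)\sim1/(ep)$, whereas the gap of a finite problem is always exponentially small.

This paper has two aims. The first is to classify the convergence when $X$ is a finite union of polytopes on which $f$ and $g$ are affine. From the linear programming multipliers of these polytopes we define a *degree* $s$, and Theorem 3 establishes the following table.

| Degree | Duality gap as $p\to\infty$ |
|---|---|
| $s=0$ | eventually zero, or $e^{-\Theta(p)}$ |
| $1\le s\le m/2$ | $\Theta\big(p^{-2^s/(2^s-1)}\big)$ |
| $s=\infty$ | $(\Gamma+o(1))/p$, with explicit $\Gamma>0$ |

Thus the only polynomial orders are $p^{-2},p^{-4/3},p^{-8/7},\dots$ and $p^{-1}$. The second aim is to sharpen each conclusion of Li and Sun in their finite setting. We obtain sharp thresholds (Corollary 1), the leading term of the gap (Theorem 4), and monotonicity for any number of constraints (Theorem 5).

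Several ideas are borrowed. The degree is modelled on facial reduction (Borwein and Wolkowicz (1981)). The loss of a square root at each reduction step is familiar from the error bounds of Wang and Pang (1994) and Sturm (2000). The conjugacy of the exponential function and relative entropy underlies the exponential multiplier method (see Tseng and Bertsekas (1993)), and $\Gamma$ is a minimax variant of the information radius of Sibson (1969).

Section 2 defines the degree, and Section 3 treats the solutions of the Lagrangian problems. The classification is proved in Section 4 and refined for finite problems in Section 5. Section 6 deals with monotonicity, and Section 7 concludes.

## 2. Duality and Multiplier Sets

The following assumption holds throughout. Positivity can always be arranged by adding a constant to both sides of each constraint.

ASSUMPTION 1. *$X$ is compact, $f$ and the $g_j$ are continuous on $X$, $S\ne\emptyset$, and all $g_j$ and $b_j$ are positive.*

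Write

$$r_j=g_j/b_j,\quad r=\max_j r_j,\quad u_j=r_j-1,\quad h=f-f^*,\quad \Delta=-\min_X h.$$

For $a>-1$ let $t_p(a)=(1+a)^p-1$, applied to vectors componentwise. Then $L_p-f^*=h+\lambda^Tt_p(u)$. From $1+a\le e^a$ and Bernoulli's inequality,

$$t_p(a)\le e^{pa}-1,\qquad t_p(a)\le (p/q)\,t_q(a)\quad(0<p<q). \tag{2}$$

The second inequality is strict unless $a=0$. In particular, $t_p(a)\ge pa$ for $p\ge1$.

A *distribution* $\mu$ is a finitely supported probability measure on $X$, and $\mu[\varphi]$ denotes the integral of $\varphi$. We call $\mu$ *$p$-admissible* if $\mu[t_p(u)]\le0$. Part (i) below is the standard convex hull description of a Lagrangian dual (see Lemaréchal and Renaud (2001)).

LEMMA 1. (i) *$\kappa(p)=\max\{-\mu[h]\mid\mu\text{ is $p$-admissible}\}$.*

(ii) *If $\mu$ attains this maximum and $\lambda$ is dual optimal, then every atom of $\mu$ minimizes $L_p(\cdot,\lambda)$.*

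(iii) *If $\mu$ is $p$-admissible and $\rho>1$, then $\mu\{r\ge\rho\}\le m\rho^{-p}$.*

(iv) *$\kappa$ is nonincreasing on $(0,\infty)$ and tends to zero.*

*Proof.* (i) The convex hull $E$ of $\{(t_p(u(x)),h(x))\mid x\in X\}$ is compact. By the minimax theorem,

$$-\kappa(p)=\sup_{\lambda\ge0}\min_{(y,\eta)\in E}(\eta+\lambda^Ty)=\min\{\eta\mid (y,\eta)\in E,\ y\le0\}.$$

(ii) We have $\mu[L_p(\cdot,\lambda)]\le\mu[f]=\theta(p)=\min_XL_p(\cdot,\lambda)$.

(iii) This follows from $\mu[r^p]\le\sum_j\mu[r_j^p]\le m$.

(iv) By (2), a $q$-admissible distribution is $p$-admissible for $p<q$. Given $\epsilon>0$, compactness provides $\rho>1$ such that $r\ge\rho$ wherever $h\le-\epsilon$. Hence $\kappa(p)\le\epsilon+m\Delta\rho^{-p}$. □

The rate results require more structure.

ASSUMPTION 2. *$X$ is a finite union of nonempty polytopes $X_k$, called pieces, on each of which $f$ and $g$ are affine.*

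For finite $X$ the pieces are points, so $f$ and $g$ are arbitrary. For a bounded mixed-integer linear program, the pieces are obtained by fixing the integer variables. Assumption 2 holds for the rest of this section.

Let $F$ index the pieces that contain a feasible point, and let $O\subseteq F$ index those that contain an optimal point. By compactness, there are $\rho>1$ and $\delta>0$ such that

$$x\in X_k,\ r(x)<\rho\quad\Longrightarrow\quad k\in F,\ \text{ and either }k\in O\text{ or }h(x)\ge\delta. \tag{3}$$

Define

$$\Lambda_k=\{\lambda\ge0\mid h+\lambda^Tu\ge0\text{ on }X_k\},\quad k\in O,$$

$$Q_k=\{v\ge0\mid v^Tu\ge0\text{ on }X_k\},\quad k\in F.$$

The set $\Lambda_k$ consists of the optimal multipliers of the linear program on $X_k$, so it is nonempty. Also, $\Lambda_k+Q_k\subseteq\Lambda_k$.

For $J\subseteq M$, let $A/J$ denote the image of a set $A$ under the map that sets the coordinates in $J$ to zero. We call $J$ *consistent* if $\bigcap_{k\in O}(\Lambda_k/J)\ne\emptyset$. This means that the optimal pieces have multipliers that agree outside $J$. For $G\in\{F,O\}$, put

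$$\Phi_G(J)=J\cup\Big\{j\ \Big|\ v_j>0\text{ for some }v\in\bigcap_{k\in G}(Q_k/J)\Big\}.$$

The intersection is a convex cone. Hence there are $v\ge0$ and $v^k\in Q_k$, $k\in G$, such that

$$\operatorname{supp}v=\Phi_G(J)\setminus J,\qquad v^k_j=v_j\ \text{ for }j\notin J. \tag{4}$$

Starting from $\emptyset$, apply $\Phi_F$ until the set stops growing, and call the result $J_0$. Then let $J_i=\Phi_O(J_{i-1})$ for $i\ge1$. The *degree* of $(P)$ is

$$s=\min\{i\ge0\mid J_i\text{ is consistent}\},\qquad\min\emptyset=\infty.$$

LEMMA 2. *If $s<\infty$, then $s\le m/2$.*

*Proof.* Let $1\le i\le s$. Minimality of $s$ gives $J_i\ne J_{i-1}$. Suppose that $J_i\setminus J_{i-1}=\{j\}$, and take $v^k$ from (4) with $G=O$ and $J=J_{i-1}$.

Any vectors indexed by $O$ that agree outside $J_i$ can be made to agree outside $J_{i-1}$ by adding nonnegative multiples of the $v^k$. This does not change them outside $J_i$. For vectors in the cones $Q_k$, the definition of $J_i$ then forces them to vanish outside $J_i$. Thus $J_{i+1}=J_i$, and so $J_i=J_s$ is consistent. The same operation on vectors in the $\Lambda_k$ shows that $J_{i-1}$ is consistent, a contradiction. Each of the $s$ steps therefore adds at least two indices. □

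For $k\in F$, let $T_k$ be the convex cone generated by $\{(u(x),h(x))\mid x\in X_k\}$ and $\mathbb R^{m+1}_+$. Let $U_k$ be its projection onto the first $m$ coordinates. Both cones are polyhedral. Their dual cones satisfy $U_k^*=Q_k$ and, for $k\in O$, $(\lambda,1)\in T_k^*$ if and only if $\lambda\in\Lambda_k$.

LEMMA 3. *Let $J\subseteq M$ and $G\in\{F,O\}$.*

(i) *There are $y^k\in U_k$, $k\in G$, with $y^k_J=0$, such that $\sum_ky^k_j$ equals $0$ for $j\in\Phi_G(J)$ and $-1$ otherwise.*

(ii) *If $J$ is not consistent, there are $(y^k,\eta^k)\in T_k$, $k\in O$, with $y^k_J=0$, $\sum_ky^k=0$ and $\sum_k\eta^k=-1$.*

(iii) *Let $k\in F$ and $(y,\eta)\in T_k$. For every sufficiently small $\epsilon>0$, some $x\in X_k$ satisfies $u(x)\le\epsilon y$ and, if $k\in O$, also $h(x)\le\epsilon\eta$.*

*Proof.* For a polyhedral cone $K$, the dual of $\{y\in K\mid y_J=0\}$ within the subspace $y_J=0$ is $K^*/J$.

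(i) In that subspace, the polyhedral cone $\sum_{k\in G}\{y\in U_k\mid y_J=0\}$ has dual $\bigcap_{k\in G}(Q_k/J)$. The prescribed sum is orthogonal to this dual, so it belongs to the cone.

(ii) Every element of $\bigcap_{k\in O}(T_k^*/J)$ has last coordinate zero, since otherwise scaling would make $J$ consistent. As in (i), $(0,-1)$ belongs to $\sum_{k\in O}\{(y,\eta)\in T_k\mid y_J=0\}$.

(iii) There are $\alpha\ge0$ and $x'\in X_k$ with $(y,\eta)\ge\alpha(u(x'),h(x'))$. Take a feasible $x^0\in X_k$, optimal if $k\in O$, and put $x=\epsilon\alpha x'+(1-\epsilon\alpha)x^0$. □

## 3. Solution Properties of $p$th Power Lagrangian Problems

We first locate the points that dual search produces. Only Assumption 1 is needed.

THEOREM 1. *Let $N\subseteq X$, $\rho>1$ and $\delta\in(0,\infty]$ be such that every $x\notin N$ has $r(x)\ge\rho$ or $h(x)\ge\delta$. If $\rho^p>m(1+\Delta/\delta)$, then for every dual optimal $\lambda$ some minimizer of $L_p(\cdot,\lambda)$ lies in $N$.*

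*Proof.* By Lemma 1(ii), it suffices to show that an optimal distribution $\mu$ has an atom in $N$. Suppose it has none, and let $\alpha=\mu\{r\ge\rho\}\le m\rho^{-p}<1$. If $\delta=\infty$, then $\alpha=1$, which is impossible. Otherwise $\alpha<\delta/(\delta+\Delta)$, and

$$0\ge\mu[h]\ge-\Delta\alpha+\delta(1-\alpha)>0,$$

again a contradiction. □

Under Assumption 2, (3) allows $N=\bigcup_{k\in O}X_k$. For a bounded mixed-integer linear program and large $p$, every dual optimum therefore has a Lagrangian minimizer whose integer part is optimal. For finite $X$ the dual is a linear program, so its optimum is attained. Taking for $N$ the feasible set or the optimal set gives the following.

COROLLARY 1. *Let $X\ne S$ be finite. Put $\rho=\min_{X\setminus S}r$, and let $\delta$ be the least positive value of $h$ on $S$, or $\infty$ if there is none.*

(i) *If $\rho^p>m$, every dual optimum has a feasible Lagrangian minimizer.*

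(ii) *If $\rho^p>m(1+\Delta/\delta)$, every dual optimum belongs to an optimal primal-dual pair.*

Neither threshold can be lowered in terms of these parameters.

EXAMPLE 2. Let $b=\mathbf 1$, $\rho>1$, $\Delta,\delta>0$ and $0<\epsilon<1$. Take two points with $(g;f)=(\mathbf 1;0)$ and $(\epsilon\mathbf 1;\delta)$. For each $i\in M$, add a point with $g_i=\rho$, $g_j=\epsilon$ for $j\neq i$, and $f=-\Delta$. Spread mass $\alpha$ evenly over these $m$ points, and put mass $1-\alpha$ on the second point. Then $\mu[g_j^p]\le\alpha\rho^p/m+\epsilon^p$.

Fix $p$. If $\rho^p<m(1+\Delta/\delta)$, this distribution is admissible for some $\alpha>\delta/(\delta+\Delta)$ and small $\epsilon$. Hence $\theta(p)<0$. Since $L_p=0$ at the only optimal solution, there is no optimal primal-dual pair. If $\rho^p<m$, we can take $\alpha=1$. Then $\kappa(p)=\Delta$, and $\lambda=0$ is a dual optimum with only infeasible minimizers.

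The optimal solution in the pair cannot be prescribed, although Theorem 7(iii) of Li and Sun (2006) is worded for every noninferior optimal solution. To see this, take $b=\mathbf 1$ and three points with $(g;f)=(0.5,0.9;0)$, $(0.9,0.5;0)$ and $(2,0.5;-1)$. For every $p$, a dual optimum has $\lambda_1>0=\lambda_2$, so the second point is never a minimizer.

We next characterize when the dual attains the value $f^*$.

THEOREM 2. *Under Assumption 2, the following are equivalent.*

(a) *For some $p>0$, there is $\lambda\ge0$ with $\min_XL_p(\cdot,\lambda)=f^*$.*

(b) *Such a $\lambda$ exists for all large $p$.*

(c) *There is $\nu\ge0$, with support $J$, such that $h+\nu^Tu\ge0$ on every piece that contains a point with $h\le0$ and $u_J\le0$.*

*Proof.* Assume (a) and put $\nu=p\lambda$. Let $x^0\in X_k$ satisfy $h(x^0)\le0$ and $u_J(x^0)\le0$. Since $h+\lambda^Tt_p(u)\ge0$, we have $h(x^0)=0$ and $u_J(x^0)=0$, and $x^0$ minimizes this function. Its derivative at $x^0$ towards $x\in X_k$ is $h(x)+\nu^Tu(x)$, which is therefore nonnegative. This gives (c).

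Assume (c) and put $\lambda=\nu/p$ with $p\ge1$. On the pieces named in (c), $h+\lambda^Tt_p(u)\ge h+\nu^Tu\ge0$. On the other pieces, compactness gives $\epsilon>0$ such that every point has $h\ge\epsilon$ or $u_j\ge\epsilon$ for some $j\in J$. Since $t_p>-1$ and $t_p(\epsilon)/p\to\infty$, the function $h+\lambda^Tt_p(u)$ is positive there for large $p$. This gives (b), which implies (a). □

## 4. Order of Duality Gap

Assumption 2 holds throughout this section. The letter $c$ denotes positive constants that depend on the problem but not on $p$.

Define the convex function $\omega(z)=z^2/4$ for $0\le z\le2$ and $\omega(z)=z-1$ for $z\ge2$. It satisfies $z\le\omega(z)+2\sqrt{\omega(z)}$. For $p\ge2$, squaring Bernoulli's inequality $(1+a)^{p/2}\ge(1+pa/2)_+$ gives

$$t_p(a)\ge(1+pa/2)_+^2-1\ge pa+\omega(p|a|). \tag{5}$$

LEMMA 4. *If $s=0$, then $\kappa(p)=O(\sigma^p)$ for some $\sigma<1$. If $1\le s<\infty$, then $\kappa(p)=O(p^{-2^s/(2^s-1)})$.*

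*Proof.* Let $p\ge2$, let $\mu$ be an optimal distribution, and take $\rho,\delta$ from (3). Put

$$Y_O=\bigcup_{k\in O}X_k,\qquad Y_F=Y_O\cup\{r<\rho\},\qquad\tau=\mu(Y_F\setminus Y_O).$$

For $G\in\{F,O\}$, every point of $Y_G$ lies in a piece indexed by $G$. Let $\mu_G$ be the restriction of $\mu$ to $Y_G$, and define

$$\epsilon_G=1-\mu(Y_G),\qquad W_G(J)=\sum_{j\in J}\mu_G[p|u_j|].$$

By Lemma 1(iii), $\epsilon_F\le m\rho^{-p}$. Also, $\epsilon_O=\tau+\epsilon_F$.

Admissibility and $t_p>-1$ give $\mu_G[t_p(u_j)]\le\epsilon_G$. Since $\omega(0)=0$, Jensen's inequality applies to the measure $\mu_G$ of mass at most one. Thus (5) yields

$$\mu_G[pu_j]+\omega\big(W_G(\{j\})\big)\le\epsilon_G,\qquad j\in M. \tag{6}$$

Fix $J$ and take $v,v^k$ from (4). On $X_k$, $k\in G$, we have $(v^k)^Tu\ge0$, and hence $v^Tu\ge-c\sum_{j\in J}|u_j|$. Multiplying (6) by $v_j$ and summing, we obtain

$$\sum_jv_j\,\omega\big(W_G(\{j\})\big)\le cz,\qquad\text{where }z=\epsilon_G+W_G(J).$$

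Since $v$ is positive on $\Phi_G(J)\setminus J$, it follows that

$$W_G(\Phi_G(J))\le c\,(z+\sqrt z). \tag{7}$$

Put $\sigma=\rho^{-1/2^m}$. Starting from $W_F(\emptyset)=0$, at most $m$ applications of (7) give $W_O(J_0)\le W_F(J_0)\le c\sigma^p$. Now put $\zeta=\tau+\sigma^p\le2$. Since $\epsilon_O\le c\zeta$, a further $s$ applications with $G=O$ give

$$W_O(J_s)\le c\,\zeta^{1/2^s}.$$

Because $J_s$ is consistent, there are $\lambda^k\in\Lambda_k$ that agree outside $J_s$ with one vector $\nu\ge0$. On $Y_O$ we therefore have $-h\le\nu^Tu+c\sum_{j\in J_s}|u_j|$. By (6),

$$-\mu_O[h]\le\frac cp\big(\epsilon_O+W_O(J_s)\big)\le\frac cp\,\zeta^{1/2^s}.$$

Moreover, $h\ge\delta$ on $Y_F\setminus Y_O$, and $h\ge-\Delta$ everywhere. Consequently

$$\kappa(p)\le\frac cp\,\zeta^{1/2^s}-\delta\zeta+c\sigma^p.$$

For $s=0$, the first two terms have a nonpositive sum when $p$ is large. For $s\ge1$, the maximum of their sum over $\zeta\ge0$ is $O(p^{-2^s/(2^s-1)})$. □

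LEMMA 5. *If $1\le s<\infty$, then $\kappa(p)\ge c\,p^{-2^s/(2^s-1)}$ for large $p$.*

*Proof.* We combine $s+1$ families of points, so that the violation caused by each family is absorbed by the preceding one. Choose vectors $(y^{i,k},\eta^{i,k})\in T_k$ as follows.

- For $i=0$, use Lemma 3(i) with $G=F$ and $J=J_0=\Phi_F(J_0)$.
- For $1\le i<s$, use Lemma 3(i) with $G=O$ and $J=J_{i-1}$.
- For $i=s$, use Lemma 3(ii) with $J=J_{s-1}$.

In the first two cases, $\eta^{i,k}$ is any number for which the pair lies in $T_k$. Fix $H\ge1$ such that, for all $i,j$ and $0\le\epsilon\le1$,

$$\sum_k\big(e^{\epsilon y_j^{i,k}}-1\big)\le\epsilon\sum_ky_j^{i,k}+H\epsilon^2. \tag{8}$$

For $0<\alpha\le1$, set

$$\epsilon_0=\frac1{2H},\quad w_0=\alpha^{2^s},\qquad \epsilon_i=\frac{\alpha^{2^{s-i}}}{2H},\quad w_i=1\quad(1\le i\le s).$$

Then $w_{i-1}\epsilon_{i-1}/2=H\epsilon_i^2$ for $1\le i\le s$. For large $p$, uniformly in $\alpha$, Lemma 3(iii) gives points $x^{i,k}$ with $u(x^{i,k})\le\epsilon_iy^{i,k}/p$. For $i\ge1$ they also satisfy $h(x^{i,k})\le\epsilon_i\eta^{i,k}/p$. Give $x^{i,k}$ weight $w_i$, and let

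$$V_{ij}=w_i\sum_kt_p\big(u_j(x^{i,k})\big).$$

By (2) and (8):

- $V_{0j}\le0$ for $j\in J_0$, and $V_{ij}\le0$ for $i\ge1$ and $j\in J_{i-1}$;
- $V_{ij}\le H\epsilon_i^2$ for $i\ge1$ and every $j$;
- $V_{ij}\le-w_i\epsilon_i/2$ for $i<s$ and $j\notin J_i$.

If $j\in J_0$, all $V_{ij}$ are nonpositive. Otherwise, let $i\in\{1,\dots,s\}$ be largest with $j\notin J_{i-1}$. Then $V_{i-1,j}+V_{ij}\le0$, and all other terms are nonpositive. The normalized weights thus form a $p$-admissible distribution.

The total weight is bounded independently of $p$ and $\alpha$, and the weighted sum of $-h$ is at least

$$\frac{\alpha}{2Hp}-\frac{c\alpha^2}{p}-c\alpha^{2^s}.$$

Taking $\alpha=\beta p^{-1/(2^s-1)}$ with a small fixed $\beta>0$ proves the claim. □

LEMMA 6. *Either $\kappa(p)=0$ for all large $p$, or there is $\sigma>0$ such that $\kappa(p)\ge\sigma^p$ for all large $p$.*

*Proof.* For $z>0$ put $\tilde t_z(a)=((1+2za)_+^2-1)/(4z)$. This function equals $a+za^2$ for $a\ge-1/(2z)$ and is constant to the left of that point. Let $\tilde\kappa(z)$ be the maximum in Lemma 1(i) with $\tilde t_z$ in place of $t_p$.

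Let $p\ge2$ and $\bar r=\max\{1,\max_Xr\}$. By (5), $\tilde t_{p/4}\le t_p/p$. For $z=p\bar r^{\,p}$, Taylor's theorem gives $t_p/p\le\tilde t_z$ on $[-1/(2z),\bar r-1]$. Monotonicity of $t_p$ extends this inequality to $(-1,\bar r-1]$. Hence

$$\tilde\kappa(p\bar r^{\,p})\le\kappa(p)\le\tilde\kappa(p/4). \tag{9}$$

If the first alternative fails, $\kappa$ is everywhere positive by Lemma 1(iv). Then $\tilde\kappa(z)>0$ for $z\ge1/2$.

By Carathéodory's theorem, $m+2$ atoms suffice in the definition of $\tilde\kappa$. The Tarski–Seidenberg theorem then shows that $\tilde\kappa$ is semialgebraic. A semialgebraic function on a half-line is bounded at infinity by a power of its argument (Bochnak et al. (1998), Section 2.6). Applied to $1/\tilde\kappa$, this gives $\tilde\kappa(z)\ge z^{-\ell}$ for some $\ell$ and all large $z$. The claim follows from (9). □

To state the main result, define for $\lambda\ge0$ and $\nu>0$, with $0\ln0=0$,

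$$D_J(\lambda,\nu)=\sum_{j\notin J}\Big(\lambda_j\ln\frac{\lambda_j}{\nu_j}-\lambda_j+\nu_j\Big),\qquad
\Gamma(J)=\inf_{\nu>0}\ \max_{k\in O}\ \inf_{\lambda\in\Lambda_k}D_J(\lambda,\nu).$$

The finite number $\Gamma=\Gamma(\emptyset)\ge0$ is the infimal radius of a relative entropy ball that meets every $\Lambda_k$.

THEOREM 3. *Let Assumptions 1 and 2 hold, and let $s$ be the degree of $(P)$.*

(i) *If $s=0$, then either $\kappa(p)=0$ for all large $p$, or there are $0<\sigma_1\le\sigma_2<1$ with $\sigma_1^p\le\kappa(p)\le\sigma_2^p$ for all large $p$.*

(ii) *If $1\le s<\infty$, then $s\le m/2$, and there are $c_1,c_2>0$ such that, for all large $p$,*

$$c_1\,p^{-2^s/(2^s-1)}\le\kappa(p)\le c_2\,p^{-2^s/(2^s-1)}.$$

(iii) *If $s=\infty$, then $\Gamma>0$ and $\lim_{p\to\infty}p\,\kappa(p)=\Gamma$.*

*Proof.* Parts (i) and (ii) follow from Lemmas 2 and 4–6. We prove (iii) in four steps.

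*Step 1: $\limsup p\kappa(p)\le\Gamma$.* Fix $\nu>0$ and $\lambda^k\in\Lambda_k$, $k\in O$. The dual vector $\nu/p$ gives

$$p\kappa(p)\le\max_X\{-ph-\nu^Tt_p(u)\}.$$

By (3), the expression in braces is negative outside the optimal pieces for large $p$. On $X_k$, $k\in O$, and for $p>1$, it is at most

$$\sum_j\sup_{a>-1}\{p\lambda^k_ja-\nu_jt_p(a)\}
=\sum_j\Big[(p-1)\lambda_j^k\Big(\frac{\lambda^k_j}{\nu_j}\Big)^{1/(p-1)}-p\lambda^k_j+\nu_j\Big].$$

The right side tends to $D_\emptyset(\lambda^k,\nu)\ge0$. Now take the infimum over $\nu$ and the $\lambda^k$.

*Step 2: a limiting primal problem.* Let $J$ be the final value of the sequence $J_i$. Then $\Phi_O(J)=J$, and $J$ is not consistent. Let $Z$ be the convex hull of the vectors

$$\big((e^{y_j}-1)_{j\notin J},\ \eta\big),\qquad (y,\eta)\in T_k,\quad y_J=0,\quad k\in O, \tag{10}$$

and put $\gamma=\sup\{-\eta\mid(z,\eta)\in Z,\ z\le0\}$.

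A point of $Z$ with $z\le0$ is a finite convex combination of vectors (10). For large $p$, use Lemma 3(iii) to replace each of them by a point with $(u,h)\le(y,\eta)/p$. By (2), the resulting distribution is $p$-admissible. Hence

$$\gamma\le\liminf_{p\to\infty}p\kappa(p).$$

In particular, $\gamma$ is finite by Step 1.

*Step 3: $\gamma>0$ and $\Gamma(J)\le\gamma$.* Add a small multiple of the family in Lemma 3(i), taken with $G=O$ and lifted to the $T_k$, to the family in Lemma 3(ii). The resulting vectors satisfy $y^k_J=0$, $\sum_ky^k_j<0$ for $j\notin J$, and $\sum_k\eta^k<0$. Scale them by a small positive number and average the corresponding vectors (10). This gives a point of $Z$ with $z<0$ and $\eta<0$.

Thus $\gamma>0$, and the convex problem defining $\gamma$ satisfies Slater's condition. There is therefore $\nu\ge0$ with $-\eta-\nu^Tz\le\gamma$ on $Z$. Increase every $\nu_j$ by $\epsilon>0$. Since $z_j>-1$ on $Z$, the function

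$$\varphi(y,\eta)=\eta+\sum_{j\notin J}\nu_j(e^{y_j}-1)$$

is then at least $-\gamma-m\epsilon$ on each cone $\{(y,\eta)\in T_k\mid y_J=0\}$, $k\in O$.

For a finite convex function $\varphi$ and a nonempty closed convex cone $K$, Fenchel duality states that $\inf_K\varphi=-\min_{K^*}\varphi^*$ (Rockafellar (1970), Theorem 31.4). We apply it in the subspace $y_J=0$, where $K^*=T_k^*/J$. The conjugate $\varphi^*$ equals $D_J(\lambda,\nu)$ at $(\lambda,1)$ for $\lambda\ge0$, and is infinite elsewhere. Each $\Lambda_k$ thus contains a $\lambda$ with $D_J(\lambda,\nu)\le\gamma+m\epsilon$. Letting $\epsilon\to0$ gives $\Gamma(J)\le\gamma$.

*Step 4: $\Gamma\le\Gamma(J)$.* The set $J$ is reached from $\emptyset$ by applications of $\Phi_F$ and $\Phi_O$. It therefore suffices to show $\Gamma(I)\le\Gamma(I')$ whenever $I'=\Phi_G(I)$.

Take $v,v^k$ from (4) for $I$. Given $\nu>0$ and $\lambda^k\in\Lambda_k$, replace $\lambda^k$ by $\lambda^k+\ell v^k\in\Lambda_k$, and replace $\nu_j$ by $\ell v_j$ for $j\in I'\setminus I$. The terms of $D_I$ with $j\notin I'$ do not change. By $\ln z\le z-1$, a term with $j\in I'\setminus I$ is at most $(\lambda_j^k)^2/(\ell v_j)$, which tends to zero as $\ell\to\infty$.

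The four steps give $\Gamma\le\gamma\le\liminf p\kappa(p)\le\limsup p\kappa(p)\le\Gamma$, with $\gamma>0$. □

In Example 1, $\Lambda_1=\{1\}$, $\Lambda_2=\{0\}$ and $Q_1=Q_2=\{0\}$. Hence $s=\infty$ and

$$\Gamma=\min_{\nu>0}\max\{\nu-1-\ln\nu,\ \nu\}=1/e.$$

Every finite problem has $s=0$, because $0\in\Lambda_k$ for all $k\in O$. The remaining degrees also occur.

EXAMPLE 3. Let $s\ge1$, $m=2s$ and $b=\mathbf 1$. Take two disjoint copies of $[-\frac14,\frac14]^s$, labelled $k=\pm1$. With $x_0=0$, define on them

$$u_{2i-1}=x_i-kx_{i-1},\qquad u_{2i}=-x_i-kx_{i-1}\quad(1\le i\le s),\qquad f=-kx_s.$$

Add one point with $u=-\frac12\mathbf 1$ and $f=1$. Its cone $Q_k$ is $\{0\}$, so $J_0=\emptyset$. On each cube only $x=0$ is feasible, and $f^*=0$. For $k=\pm1$, the cone $Q_k$ consists of the $v\ge0$ with

$$v_{2i-1}-v_{2i}=k(v_{2i+1}+v_{2i+2})\quad(i<s),\qquad v_{2s-1}-v_{2s}=0.$$

The set $\Lambda_k$ is given by the same equations, with the last right side replaced by $k$.

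Projecting out the first $i$ pairs of coordinates deletes exactly the first $i$ equations. For $i<s$, the remaining equations of $Q_k$ hold for both signs precisely when pair $i+1$ has equal entries and all later pairs vanish. Hence $J_i=\{1,\dots,2i\}$ for $i\le s$. The last equation of $\Lambda_k$ makes $J_i$ inconsistent for $i<s$, while $J_s=M$ is consistent. The degree is $s$.

Adding constraints with $u_j\equiv-\frac12$ extends Examples 1 and 3 to any larger $m$. Furthermore, $\kappa$ depends only on the image of $X$ under $(g,f)$, and a finite union of polytopes is a projection of a bounded mixed 0–1 linear set. All orders in Theorem 3 are therefore attained by mixed-integer linear programs.

## 5. Leading Term in the Pure Integer Case

Let $X$ be finite, and put $X^-=\{x\in X\mid h(x)\le0\}$. An admissible distribution can violate a constraint at one point only if it gains slack in that constraint at another, which may in turn be infeasible. The following equations for $A_j,B(x)\in[1,\infty]$, $j\in M$, $x\in X^-$, record the cost of such chains:

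$$B(x)=\max\big(\{1\}\cup\{A_jr_j(x)\mid r_j(x)>1\}\big),\qquad
A_j=\min\{B(x)\mid x\in X^-,\ r_j(x)<1\}. \tag{11}$$

This is a generalized shortest path system of the kind studied by Knuth (1977). We take the solution obtained by iterating from $A_j=\infty$. The iterates are nonincreasing, and their finite values are products of ratios $r_j(x)>1$. Only finitely many such products lie below any bound, so the iteration terminates. Put

$$R=\min\{B(x)\mid h(x)<0\}\in(1,\infty].$$

If $R<\infty$, let $X^*=\{x\in X^-\mid B(x)\le R\}$ and $M^*=\{j\mid A_j<R\}$. For $j\in M^*$ and $x\in X^*$, (11) gives

$$a_{jx}:=\lim_{p\to\infty}\Big(\frac{A_j}{B(x)}\Big)^p\big(r_j(x)^p-1\big)=
\begin{cases}1,&r_j(x)>1,\ B(x)=A_jr_j(x),\\-1,&r_j(x)<1,\ B(x)=A_j,\\0,&\text{otherwise}.\end{cases} \tag{12}$$

Define

$$C=\max\Big\{-\sum_{x\in X^*}h(x)\xi_x\ \Big|\ \xi\ge0,\ \sum_{B(x)=1}\xi_x=1,\ \sum_{x\in X^*}a_{jx}\xi_x\le0\ \ (j\in M^*)\Big\}. \tag{13}$$

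THEOREM 4. *Let $X$ be finite. If $R=\infty$, then $\kappa(p)=0$ for all large $p$. If $R<\infty$, then $0<C<\infty$ and*

$$\kappa(p)=(C+o(1))\,R^{-p}.$$

*Proof.* Suppose $R=\infty$, and let $J=\{j\mid A_j=\infty\}$. If $h(x)\le0$ and $u_J(x)\le0$, then $B(x)<\infty$. This forces $h(x)=0$ and $u_J(x)=0$. The indicator vector of $J$ therefore satisfies Theorem 2(c).

Now let $R<\infty$. For $x\in X^*$, the definitions give two facts:

(a) $h(x)\ne0$ only if $B(x)=R$.

(b) If $j\notin M^*$, then $r_j(x)\le1$, with strict inequality only if $B(x)=R$.

The feasible set of (13) is bounded. Indeed, if $B(x)>1$, then $a_{jx}=1$ for some $j$ with $A_j<B(x)$. Hence $\xi_x\le\sum_{B(x')=A_j}\xi_{x'}$, and induction on $B(x)$ applies.

Each row $j\in M^*$ has an entry $-1$ at a point with $B(x)=A_j$, and its positive entries occur only at larger values of $B$. Choose $\xi_x>0$ as a sufficiently rapidly decreasing function of $B(x)$, and normalize. This gives a feasible point at which all inequalities are strict. Consequently $0<C<\infty$, and strictly feasible points are dense in the feasible set.

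For a strictly feasible $\xi$, put weight $\xi_xB(x)^{-p}$ on each $x\in X^*$. The total weight tends to one. By (12) and (b), the normalized weights are $p$-admissible for large $p$. By (a), $-R^p\mu[h]$ tends to the objective value of $\xi$. Hence $\liminf R^p\kappa(p)\ge C$.

For the converse, fix $C'>C$. If $h$ is replaced by $h-\epsilon$ in the objective of (13), the value stays below $C'$ for small $\epsilon>0$. Linear programming duality then gives $\alpha\ge0$ such that

$$h(x)+\sum_{j\in M^*}\alpha_ja_{jx}+C'\,\mathbf 1_{\{B(x)=1\}}>0,\qquad x\in X^*. \tag{14}$$

By strictness we may assume $\alpha>0$. Put $\lambda_j=\alpha_j(A_j/R)^p$ for $j\in M^*$ and $\lambda_j=1/p$ otherwise, so that $\lambda\to0$. We claim that, for large $p$,

$$h(x)+\lambda^Tt_p(u(x))+C'R^{-p}>0,\qquad x\in X. \tag{15}$$

If $h(x)>0$, this follows from $\lambda\to0$. If $x\in X^-\setminus X^*$, some $j$ has $r_j(x)>1$ and $A_jr_j(x)>R$, so $\lambda_jr_j(x)^p\to\infty$. If $x\in X^*$, multiply the left side of (15) by $(R/B(x))^p$. By (12), (a) and (b), the product tends to the left side of (14).

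Thus (15) holds, and $\kappa(p)\le C'R^{-p}$ for large $p$. □

For Example 1 of Li and Sun (2006) with $b=2.5$, the theorem gives $\kappa(p)\sim2(5/6)^p$. With several constraints, the gap can be far below the bound $m\Delta\rho^{-p}$ supplied by Lemma 1(iii).

EXAMPLE 4. Let $X=\{x^0,\dots,x^m\}$ and $b=\mathbf 1$. Put $g_j(x^j)=2$, $g_j(x^{j-1})=\frac12$, and $g_j=1$ elsewhere. Let $f(x^m)=-1$ and $f=0$ elsewhere. Then $\rho=2$, but $B(x^j)=2^j$, $R=2^m$ and $C=1$. Hence $\kappa(p)\sim2^{-mp}$. If $g_1(x^0)$ is changed to $1$, then $R=\infty$ and the gap vanishes.

## 6. Strict Monotonicity of Duality Gap

Li and Sun credit D. J. White with the conjecture that the gap decreases strictly in $p$. By Lemma 1(iv), it never increases, whatever the number of constraints. We now describe where it can be constant, using only Assumption 1. For $J\subseteq M$, let

$$f_J^*=\min\{f(x)\mid x\in X,\ g_j(x)\le b_j,\ j\in J\}.$$

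THEOREM 5. (i) *If $0<p<q$ and $\kappa(p)=\kappa(q)$, then $\theta(q)=f_J^*$ for some $J\subseteq M$.*

(ii) *There is $\bar p$ such that $\kappa(q)<\kappa(p)$ whenever $\bar p\le p<q$ and $\kappa(p)>0$.*

(iii) *If $X\neq S$ is finite and $\rho=\min_{X\setminus S}r$, one can take $\bar p=\ln m/\ln\rho$. For $m\ge2$, no smaller value depending only on $m$ and $\rho$ is valid.*

*Proof.* (i) Let $\mu$ be an optimal distribution for $q$. It is then also optimal for $p$. Let $J$ consist of the indices $j$ with $u_j=0$ at every atom. By the strict form of (2), $\mu[t_p(u_j)]<0$ for $j\notin J$.

If $u_J(x)\le0$, mixing $\mu$ with a small mass at $x$ therefore preserves $p$-admissibility. Optimality gives $f(x)\ge\mu[f]$. This applies to the atoms themselves, so every atom has objective value $\theta(q)=f_J^*$.

(ii) Since $\kappa\to0$, it eventually lies below all the finitely many positive numbers $f^*-f_J^*$.

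(iii) If $\kappa(p)=\kappa(q)>0$, the proof of (i) shows that every atom is infeasible. Lemma 1(iii) gives $\rho^q\le m$, which is impossible when $q>p\ge\ln m/\ln\rho$. Conversely, fix $0<q<\ln m/\ln\rho$. Example 2 with small $\epsilon$ has $\kappa(q)=\Delta$, and hence $\kappa=\Delta$ on $(0,q]$. □

For $m=1$, part (iii) recovers Theorem 8 of Li and Sun (2006), with the necessary proviso that the gap is positive. For every $m\ge2$, strict decrease can fail even while the gap is positive.

## 7. Concluding Remarks

For data that are affine on finitely many polytopes, the order of the $p$th power duality gap is governed by how many reduction steps are needed before the optimal pieces share a multiplier. If no step beyond $J_0$ is needed, the gap is zero or exponentially small. Finitely many steps give the orders $p^{-2},p^{-4/3},p^{-8/7},\dots$, and a disagreement that cannot be removed gives $\Gamma/p$.

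We have not determined the leading constant in Theorem 3(ii), nor the exact base in Theorem 3(i) when continuous variables are present. Our formulas range over all pieces of $X$, and we make no claim that they can be evaluated efficiently. For problems that are nonlinear in their continuous variables, Theorems 1 and 5 still apply, but we have not classified the rates.

## References

1. Bhardwaj, A., Narayanan, V. and Pathapati, A. (2024), Exact augmented Lagrangian duality for mixed integer convex optimization, *SIAM Journal on Optimization*, 34; arXiv:2209.13326.
2. Bochnak, J., Coste, M. and Roy, M.-F. (1998), *Real Algebraic Geometry*. Springer, Berlin.
3. Boland, N.L. and Eberhard, A.C. (2015), On the augmented Lagrangian dual for integer programming, *Mathematical Programming*, 150, 491–509.
4. Borwein, J.M. and Wolkowicz, H. (1981), Regularizing the abstract convex program, *Journal of Mathematical Analysis and Applications*, 83, 495–530.
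5. Feizollahi, M.J., Ahmed, S. and Sun, A. (2017), Exact augmented Lagrangian duality for mixed integer linear programming, *Mathematical Programming*, 161, 365–387.
6. Gu, X., Ahmed, S. and Dey, S.S. (2020), Exact augmented Lagrangian duality for mixed integer quadratic programming, *SIAM Journal on Optimization*, 30, 781–797.
7. Knuth, D.E. (1977), A generalization of Dijkstra's algorithm, *Information Processing Letters*, 6, 1–5.
8. Lefebvre, H. and Schmidt, M. (2024), Exact augmented Lagrangian duality for nonconvex mixed-integer nonlinear optimization, preprint, Optimization Online.
9. Lemaréchal, C. and Renaud, A. (2001), A geometric study of duality gaps, with applications, *Mathematical Programming*, 90, 399–427.
10. Li, D. (1995), Zero duality gap for a class of nonconvex optimization problems, *Journal of Optimization Theory and Applications*, 85, 309–324.
11. Li, D. and Sun, X.L. (2000), Success guarantee of dual search in nonlinear integer programming: $p$-th power Lagrangian method, *Journal of Global Optimization*, 18, 235–254.
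12. Li, D. and Sun, X.L. (2006), Towards strong duality in integer programming, *Journal of Global Optimization*, 35, 255–282.
13. Li, D. and White, D.J. (2000), $p$th power Lagrangian method for integer programming, *Annals of Operations Research*, 98, 151–170.
14. Peng, J.-W., Kasimbeyli, R., Flores-Bazán, F. and Yao, J.-C. (2026), Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation, arXiv:2612.34844.
15. Rockafellar, R.T. (1970), *Convex Analysis*. Princeton University Press, Princeton.
16. Sibson, R. (1969), Information radius, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14, 149–160.
17. Sturm, J.F. (2000), Error bounds for linear matrix inequalities, *SIAM Journal on Optimization*, 10, 1228–1248.
18. Sun, X.L. and Li, D. (2000), Asymptotic strong duality for bounded integer programming: A logarithmic-exponential dual formulation, *Mathematics of Operations Research*, 25, 625–644.
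19. Tseng, P. and Bertsekas, D.P. (1993), On the convergence of the exponential multiplier method for convex programming, *Mathematical Programming*, 60, 1–19.
20. Wang, T. and Pang, J.-S. (1994), Global error bounds for convex quadratic inequality systems, *Optimization*, 31, 1–12.
21. Xu, Y., Liu, C. and Li, D. (2005), Generalized nonlinear Lagrangian formulation for bounded integer programming, *Journal of Global Optimization*, 33, 257–272.
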